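# Multi-Task Reinforcement Learning with Gap Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concurrent multi-task reinforcement learning in tabular episodic MDPs whose suboptimality gaps are close, but whose transitions, rewards and values may be unrelated. We give a polynomial-time algorithm whose collective regret has the same minimax-optimal leading terms that were known for similar models, at the price of a higher gap threshold for sharing. We also show that if the gaps agree only up to a constant factor, the regret can be larger by a factor exponential in the episode length.

## 1 Introduction

Agents that serve different users often face very different environments in which the same decisions are good. Two patients may have different baselines and respond to treatment along different trajectories, yet lose the same amount from the same mistake. The literature on dynamic treatment regimes therefore models the loss caused by an action and treats the rest as a nuisance [16, 18].

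Regret guarantees for tabular multi-task reinforcement learning (RL) usually assume much more. Zhang and Wang [24] consider $M$ players whose rewards and transitions are close. They call a state-action pair *subpar* if its suboptimality gap is large compared with the distance between the models, and they show that the players can share the cost of exploring such pairs. Their algorithm averages the players' models. Their complexity measure, however, depends on the tasks only through the gaps, and their gap-dependent lower bound is indexed by tables of gaps that are close across players. This suggests a question: *do the players need similar models, or only similar gaps?*

Gaps cannot simply be averaged, because they are not observed. A gap depends on the player's own future optimal value, which depends on the player's own dynamics and on all later gaps. If gaps are pooled one layer at a time, the error bound of each layer contains those of all later layers, and it grows exponentially with the episode length $H$.

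We assume only that the players' gaps differ by at most $\gamma$. With $S$ states, $A$ actions and $K$ episodes per player, our results are as follows.

1. We give a polynomial-time algorithm, Gap-Transfer, that attains both leading terms of the gap-independent bound of [24], including their dependence on $H$ (Theorem 1). The players may have different optimal policies, and no term is linear in $K$. A pair counts as subpar when its gap exceeds a threshold of order $H\sqrt{S\min(M,A)}\,\gamma$.

2. When $\gamma=0$, the leading term is $\tilde O(\sqrt{H^2SAMK})$ (Theorem 2). This is the minimax rate for $M$ copies of one MDP, although the $M$ transition kernels are arbitrary.

3. Additive closeness cannot be replaced by multiplicative closeness. There are tasks with a common, unique optimal policy and gaps within a factor of 4 of each other on which every algorithm loses an extra factor $2^{\Omega(H)}$ (Theorem 3).

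These results do not subsume those of [24]. On similar models our threshold and our lower-order term are larger than theirs, and we do not prove a gap-dependent bound.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(MSAK/\delta)$.

**Tasks and interaction.** We use the protocol of [24]. Player $p\in[M]$ has an episodic MDP with unknown kernel $P_p$ and rewards in $[0,1]$ with unknown means $R_p$. The $S$ states are divided into $H$ layers, and each transition leads to the next layer. We write $y=(s,a)$ for a state-action pair, $\mathcal Y$ for the set of pairs, and $d=SA$. In each of $K$ rounds every player runs one episode, and then all data are shared.

Episodes start in a fixed state $s_1$. An unknown initial distribution is handled by prepending a state with one action, since our proofs use only that each state has at most $A$ actions.

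**Gaps and regret.** Policies are Markov and may be randomized. A *profile* $\pi=(\pi_p)$ assigns a policy to each player. Let $V_p^\star$ be the optimal value function of player $p$. Its gap function is
$$g_p(s,a)=V_p^\star(s)-R_p(s,a)-(P_pV_p^\star)(s,a)\in[0,H].$$
If $\rho_p^{\pi}$ is the occupancy measure of $\pi_p$ in task $p$, then the suboptimality of $\pi_p$ is $\langle\rho_p^\pi,g_p\rangle$. The collective regret of the profiles $\pi^1,\dots,\pi^K$ is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\sum_{p=1}^M\langle\rho_p^{\pi^k},g_p\rangle .$$

**Baselines.** Players who learn separately have regret $\tilde O(M\sqrt{H^2SAK})$, up to lower-order terms [2]. The tasks are $\epsilon$-dissimilar in the sense of [24] if their mean rewards differ by at most $\epsilon$ and their transition distributions differ by at most $\epsilon/H$ in $\ell_1$. In that case, Theorem 1 of [24] gives
$$\mathrm{Reg}(K)\le\tilde O\Big(M\sqrt{H^2|\mathcal I_\epsilon^C|K}+\sqrt{MH^2|\mathcal I_\epsilon|K}+MH^4S^2A\Big),\tag{1}$$
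where $\mathcal I_\epsilon$ is the set of pairs whose gap exceeds $96H\epsilon$ for some player.

**Notion of similarity.**

**Definition 1.** The tasks are *$\gamma$-gap-similar* if $|g_p(y)-g_q(y)|\le\gamma$ for all $p,q\in[M]$ and $y\in\mathcal Y$.

By Lemma 1 of [24], $\epsilon$-dissimilar tasks are $4H\epsilon$-gap-similar. There is no converse. Take any kernels $P_p$, any $g:\mathcal Y\to[0,\frac14]$ with $\min_a g(s,a)=0$, and any functions $f_p$ on states with $|f_p|\le\frac18$. Here and below, functions on states are zero after the last layer. The rewards
$$R_p(s,a)=\tfrac12+f_p(s)-(P_pf_p)(s,a)-g(s,a)$$
give every task the gap function $g$. So $\gamma=0$, while $\mathcal I_\epsilon$ is typically empty and (1) gives no gain.

## 3 Algorithm

Gap-Transfer rests on one observation: up to sign, a player's reward function equals its gap function plus a potential-based shaping term [17]. Shaping terms are linear in the potential and do not change the ranking of policies. We can therefore estimate the gaps of all layers in one linear regression, with the potentials as nuisance parameters. Each player needs only a rough model of its own dynamics, because the model's errors enter at second order.

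**Parameters.** The inputs are $K$, $\delta$, $\gamma$ and an integer $m\le M\wedge A$. Let $\kappa$ be a sufficiently large absolute constant, and put
$$L=10\ln(10MdK/\delta),\qquad \Gamma=\lceil\kappa^2H^4dL\rceil,\qquad \tau=\gamma\sqrt{mS}.$$
If $\gamma>0$, the players are split into groups with sizes in $[m,2m)$, and each group runs its own copy of the algorithm. If $\gamma=0$, there is one group. In the rest of this section, $M$ is the size of the group.

The algorithm maintains a *cost* $c_p:\mathcal Y\to[0,H^2]$ for each player, which serves as a proxy for $g_p$. Every state has an action of cost zero, and $\hat\pi_p$ denotes a deterministic policy that takes such actions. It also maintains a set $Z$ of pairs that are certified not to be subpar. Each player learns these pairs on its own.

> **Algorithm 1: Gap-Transfer**
>
> Set $c=0$. Set $Z=\mathcal Y$ if $\kappa^2\tau>1$, and $Z=\emptyset$ otherwise.
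>
> For $n=\Gamma^7,2\Gamma^7,4\Gamma^7,\dots$, until $K$ rounds have passed, run one *phase*:
> 1. *Mapping* ($n$ rounds): each player builds a rough model of its task.
> 2. *Design*: compute a profile $\mu$ and weights $w$ that satisfy (3).
> 3. *Measurement* ($n$ rounds): play $\mu$ and compute the estimate $\hat g$.
> 4. *Update*: replace $(c,Z)$ by $(c',Z')$.

A phase uses the quantities
$$D=6d+M|Z|,\qquad \Delta=\kappa^2\sqrt{\frac{2H^2DL}{Mn}}+\frac{H\Gamma^7}{n},\qquad t=\frac{\kappa^4H^2D(1+\Delta)}{M\Delta^2}.$$
Vectors are indexed by $i=(p,y)$. We set $\phi_i=\tau\mathbf 1\{y\notin Z\}$, which is the precision beyond which pooled data are not trusted.

**Mapping.** Player $p$ keeps visit counts $N_p$ and empirical estimates $\hat P_p,\hat R_p$ from the episodes of the current mapping stage. Unvisited pairs get arbitrary valid estimates. Let $u_p=1/(N_p+1)$. In each episode, the player follows a policy that minimizes the expected total of $c_p-Bu_p$ under $\hat P_p$, where $B=n\Delta/\Gamma^2$.

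At the end of the stage, $\hat P_p$, $\hat R_p$ and $u_p$ are frozen. Let $W_p$ be the value function of $\hat\pi_p$ in the model $(\hat P_p,\hat R_p)$. For a tuple $f=(f_p)$ of functions on states, define
$$(\nabla f)_i=f_p(s)-(\hat P_pf_p)(y),\qquad \sigma_i^2=1+\mathrm{Var}_{\hat P_p(\cdot\mid y)}(W_p)+\frac{nu_i}{\Gamma^4}.$$

**The regression model.** We define subspaces $\mathcal U\subseteq\mathcal V$ of $\mathbb R^{[M]\times\mathcal Y}$.

- If $\gamma=0$, then $\mathcal U$ consists of the vectors $\nabla f$, and $\mathcal V$ consists of the vectors $v(y)+(\nabla f)_{p,y}$ with $v\in\mathbb R^{\mathcal Y}$.
- If $\gamma>0$, then $\mathcal U=\{0\}$. Split the actions into $\lceil A/m\rceil$ batches of size at most $m$. The indices $(p,y)$ with $y\notin Z$ and with the action of $y$ in a given batch form a *block*. On each block, vectors of $\mathcal V$ have the form $v(y)+(\nabla f)_{p,y}$, where $v$ and $f$ are chosen separately for each block. Coordinates with $y\in Z$ are unrestricted.

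A block contributes dimension at most $mS+MS\le3mS$. In both cases, $\dim\mathcal V-\dim\mathcal U\le D$.

For weights $w\ge0$, let $\bar w=w+w_0$ with $w_0=1/(MdH^2)$. For a subspace with basis matrix $\Phi$, let $\Sigma=\Phi^\top\mathrm{diag}(\bar w)\Phi$. Define
$$F(w)=\ln\det\Sigma_{\mathcal V}-\ln\det\Sigma_{\mathcal U},\qquad G=\Phi_{\mathcal V}\Sigma_{\mathcal V}^{-1}\Phi_{\mathcal V}^\top-\Phi_{\mathcal U}\Sigma_{\mathcal U}^{-1}\Phi_{\mathcal U}^\top,$$
omitting the terms of $\mathcal U$ when $\mathcal U=\{0\}$. Then $\Pi=G\,\mathrm{diag}(\bar w)$ is the $\bar w$-orthogonal projection onto the orthogonal complement of $\mathcal U$ in $\mathcal V$. The *leverages* $\ell_i=G_{ii}$ therefore satisfy
$$\ell_i=\frac{\partial F}{\partial w_i},\qquad \sum_jG_{ij}^2\bar w_j=\ell_i,\qquad\sum_i\bar w_i\ell_i\le D.\tag{2}$$

**Design.** Call $(\mu,w)$ feasible if each $\mu_p$ is an occupancy measure of $\hat P_p$ and $0\le w_i\le t\mu_i/\sigma_i^2$. We identify $\mu$ with a profile that induces it. The algorithm finds an approximate stationary point of
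$$F(w)-\sum_i\phi_i^2w_i-\frac{D}{M\Delta}\sum_i\mu_ic_i .$$
Precisely, it finds a feasible $(\mu,w)$ such that every feasible $(\nu,w')$ satisfies
$$\sum_i(w_i'-w_i)(\ell_i-\phi_i^2)-\frac{D}{M\Delta}\sum_i(\nu_i-\mu_i)c_i\le1.\tag{3}$$
The first term of the objective rewards information, and the third charges for regret. The second limits the total weight of pooled data, and with it the bias caused by $\gamma$. We put $z_i=\sqrt{(\ell_i-\phi_i^2)_+}$.

**Measurement.** Call $i=(p,y)$ *fresh* if
$$\mu_i\ge2\Gamma^2\langle\mu_p,u_p\rangle+\Gamma/n.$$
For a fresh index, let $X_i$ be the average of $W_p(s)-r-W_p(s')$ over the first $n_i=\lceil n\mu_i/12\rceil$ visits of player $p$ to $y$ in this stage. Here $r$ is the observed reward and $s'$ is the next state. If $i$ is not fresh, or has too few visits, let $X_i=(\nabla W)_i-\hat R_p(y)$. The estimate is $\hat g=\Pi X$.

**Update.** Let $\beta=\kappa(z+\phi)$. By linear programming, find $g'\in[0,H]^{[M]\times\mathcal Y}$ and $f$ with $|\hat g-g'-\nabla f|\le\beta$. If there are none, leave $c$ and $Z$ unchanged. Otherwise set $c'=g'-\nabla V'$, where $V_p'$ is the minimal cost-to-go of $g_p'$ under $\hat P_p$.

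Let $\Omega_p(s)\ge0$ be the largest expected total of $2\kappa z_p-c_p'$ that a policy can collect from $s$ under $\hat P_p$. Set
$$Z'=Z\cup\{(s,a):\ c_p'(s,a)+\Omega_p(s)<\kappa^2H\tau\text{ for some }p\}.$$
When $\gamma=0$, the set $Z$ stays empty.

## 4 Performance guarantees

**Definition 2.** The set of subpar pairs at threshold $\theta$ is
$$\mathcal J_\theta=\{y\in\mathcal Y:\ g_p(y)>\theta\text{ for some }p\}.$$

In this notation, the set $\mathcal I_\epsilon$ of [24] is $\mathcal J_{24\gamma}$ with $\gamma=4H\epsilon$.

### 4.1 Upper bounds

**Theorem 1 (Similar gaps).** There is an absolute constant $C$ with the following property. Suppose that the tasks are $\gamma$-gap-similar with $\gamma>0$. Let $1\le m\le M\wedge A$ and $\theta=CH\sqrt{mS}\,\gamma$. Then Gap-Transfer runs in polynomial time, and with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le\tilde O\Big(M\sqrt{H^2|\mathcal J_\theta^C|K}+M\sqrt{H^2SAK/m}+M\,\mathrm{poly}(H,S,A)\Big).$$
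In particular, $m=M\wedge A$ gives
$$\mathrm{Reg}(K)\le\tilde O\Big(M\sqrt{H^2|\mathcal J_\theta^C|K}+\sqrt{MH^2|\mathcal J_\theta|K}+M\,\mathrm{poly}(H,S,A)\Big).\tag{4}$$

The leading terms of (4) are those of (1) with $\mathcal J_\theta$ in place of $\mathcal I_\epsilon$, and nothing is assumed about the kernels. A smaller $m$ gives a smaller saving on a larger set of pairs. The last term is $\tilde O(MH^{29}(SA)^7)$ in our proof, and we have not tried to reduce it.

Since $|\mathcal J_\theta^C|\ge S$, the bound (4) is never below $M\sqrt{H^2SK}$. The same is true of (1), even for identical tasks. When the gaps coincide, this term can be removed.

**Theorem 2 (Identical gaps).** If $\gamma=0$, then Gap-Transfer runs in polynomial time, and with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le\tilde O\Big(\sqrt{H^2SAMK}+M\,\mathrm{poly}(H,S,A)\Big).$$

The proof of Theorem 2 uses only that the vector $(g_p(y))$ lies in a known subspace. If the gaps are linear in $D\le SA$ known features of $(p,y)$, we can use that subspace and that value of $D$. The leading term then becomes $\tilde O(\sqrt{H^2DMK})$.

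### 4.2 Lower bounds

The leading terms of (4) and of Theorem 2 are optimal up to logarithms, as a consequence of Theorem 3 of [24]. That theorem gives the lower bound
$$\Omega\Big(M\sqrt{H^2(SA-l)K}+\sqrt{MH^2lK}\Big)$$
on the expected regret when $A,H\ge2$, $S\ge4H$, $K\ge SA$ and $l\le SA-4(S+HA)$. Its proof uses two families of instances:

- identical tasks with at least $l$ suboptimal pairs;
- tasks whose gaps differ by at most $H\sqrt{SA/K}$, with at least $l$ pairs of gap at least $(H-1)/2$.

Once $K$ is a large enough multiple of $(HSA)^2$, each family is $\gamma$-gap-similar with $|\mathcal J_\theta|\ge l$ for a suitable $\gamma>0$. This matches (4). To match Theorem 2, apply the same theorem to one player with $MK$ episodes, who can simulate $M$ players with identical tasks.

Model similarity has a second consequence: every subpar pair is suboptimal for all players, with gaps within a constant factor of each other [24, Lemma 2]. Our next result shows that a property of this kind is not enough.

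**Theorem 3 (Comparable gaps).** For every $H\ge3$ there are $S,A,M$ with $\ln(MSA)=O(H^2)$ such that the following holds. For every $K\ge A^2$ and every algorithm, there is an instance in which

1. each state has a unique optimal action, which is the same for all players;
2. $g_p(y)\le4g_q(y)$ for all $p$, $q$ and $y$;
3. the regret satisfies
$$\mathbb E[\mathrm{Reg}(K)]\gtrsim\frac{2^H}{H^{3/2}}\Big(M\sqrt{SK}+\sqrt{MSAK}\Big).$$

In these instances, all but $S$ pairs are suboptimal for everyone. Taking $K$ to be a large power of $MSA$ shows that neither logarithmic factors nor an additive polynomial term can absorb the factor $2^H$. So the growth of errors across layers is a real obstacle, and no analysis that tolerates constant-factor distortions of the gaps can give (4) or Theorem 2.

## 5 Related Work

**Multi-task and federated RL.** The protocol and the notion of subpar pairs come from Zhang and Wang [24], who extend the bandit model of Wang et al. [21]. Later regret bounds for heterogeneous agents also constrain the dynamics. Labbi et al. [12] assume nearby kernels and compete with the best common policy. Liang, Zhang and Xue [15] assume that all tasks are close to one linear MDP. Woo, Joshi and Chi [23] allow arbitrary known rewards but require a common kernel. Azizi et al. [3] study bandit tasks that share only a small set of optimal arms. We know of no published regret bound for gap-similar MDPs that improves on separate learning.

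**Abstraction and semiparametric models.** Pooling players can be viewed as a state abstraction in the sense of Li, Walsh and Littman [14]. Dong, Van Roy and Zhou [5] bound the regret when aggregated states have close optimal $Q$-values. That condition implies close gaps, and their bound has a term linear in $K$. Modelling the gaps alone goes back to Murphy [16] and Robins [18]. For $H=1$ it leads to semiparametric contextual bandits [8, 11], where errors cannot propagate between layers.

**Techniques.** Our design criterion is the classical $D_s$-optimality criterion for experiments with nuisance parameters [10]. Trading a log-determinant against estimated regret follows Foster et al. [7], and the induction over phases follows [1, 19]. Invariance under shaping is used for adversarial MDPs in [9]. Multiplicatively accurate transition estimates appear in batched RL [26], and our use of a pilot estimate on separate data is in the spirit of [4].

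The factor $\sqrt{mS}$ in our threshold is the square-root amplification of misspecification familiar from linear bandits [6, 13]. Limiting the weight of well-predicted samples is related to the data selection of [25]. Geometric scaling of rewards across layers, which we use in Theorem 3, also drives the lower bounds for linear $Q^\star$ in [20, 22].

## 6 Conclusion and Future Directions

Players with unrelated dynamics can share the cost of exploration at the minimax rate, provided that their gaps are additively close. Agreement of the gaps up to a constant factor does not suffice.

Three questions remain. First, we do not know whether the threshold in Theorem 1 can be made independent of $S$ and $m$ while keeping both leading terms. Second, it is open whether the gap-dependent bound of [24] extends to gap-similar tasks. Third, Theorem 3 has the factor 4 where [24, Lemma 2] has the factor 2, and we do not know the smallest factor that forces an exponential loss.

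## A Additional Definitions Used in the Proofs

We analyze one group. Thus $M$ is the size of the group, except inside $L$. We assume $K\ge\Gamma^7$, since otherwise the regret is at most $MH\Gamma^7$. Every phase that starts then has $n\le K$. Hidden constants never depend on $\kappa$.

For a vector $x$ and a profile $\pi$, define
$$E_\pi x=\frac1M\sum_p\langle\rho_p^\pi,x_p\rangle,\qquad \hat E_\pi x=\frac1M\sum_p\langle\hat\rho_p^\pi,x_p\rangle,\qquad \Lambda(\pi)=\hat E_\pi c+\Delta,$$
where $\hat\rho_p^\pi$ is the occupancy measure under the frozen kernel $\hat P_p$. A round played with $\pi$ has regret $ME_\pi g$. We write $\pi^\star$ for a profile that takes only actions of gap zero, so that $\hat E_{\pi^\star}g=0$.

We use two standard facts. Under $\hat P_p$ and any policy, the expected total of $\nabla f$ from a state $s$ onward equals $f_p(s)$. In a fixed MDP, every history-dependent rule has the same occupancy measure as some Markov policy.

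We have $D\le8d^2$, because either $Z=\emptyset$ or $M\le2A$. The definitions of the parameters then give
$$n\ge\Gamma^7,\qquad n\Delta\ge\Gamma^7,\qquad\kappa^4H^2D\le\Gamma^2,\qquad t\le n/L,\qquad\kappa^2\phi\le1.\tag{5}$$

We call a phase *calibrated* if, at its start, $Z\subseteq\mathcal J_\theta^C$ with $\theta=3\kappa^2H\tau$, and every profile $\pi$ satisfies
$$E_\pi g\le100(E_\pi c+\Delta),\qquad E_\pi(c+\kappa^2\phi)\le100(E_\pi g+\Delta).\tag{6}$$
The first phase is calibrated. Indeed, it has $c=0$ and $\Delta\ge H$, and it starts with $Z\neq\emptyset$ only if $\theta>H$.

## B Proof of the Upper Bounds

**Proof outline.** We show that, with high probability, a calibrated phase has regret $O(Mn\Delta)$ and is followed by a calibrated phase.

1. Section B.1 defines a clean event for the mapping stage.
2. Section B.2 shows that the empirical models preserve expected costs up to constant factors.
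3. Section B.3 controls the error of $W$ and the variances $\sigma^2$.
4. Section B.4 analyzes the design and the regression.
5. Section B.5 shows that the update restores calibration, and Section B.6 concludes.

Lemmas 2–7 assume that the phase is calibrated and that its mapping stage is clean. We drop the index $p$ when we consider a single player.

### B.1 A clean event

Let $\pi^k$ and $u^k$ be a player's policy and its function $u$ in the $k$-th episode of a mapping stage. The stage is *clean* if for every player, at all times, and for all $y$ and $s'$,
$$\Big(\sqrt{\hat P(s'|y)}-\sqrt{P(s'|y)}\Big)^2\le Lu(y),\qquad(\hat R(y)-R(y))^2\le Lu(y),\qquad\sum_k\langle\rho^{\pi^k},u^k\rangle\le\Gamma.\tag{7}$$

**Lemma 1.** Conditionally on the past, a mapping stage is clean with probability at least $1-5Md^2Ke^{-L/2}$.

*Proof.* The first two inequalities are trivial when $N(y)=0$. For the first $N\ge1$ samples of $y$, Chernoff's bound gives $\mathrm{kl}(\hat P(s'|y),P(s'|y))\le L/(2N)$ with probability at least $1-2e^{-L/2}$. Now use $(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)$ and $1/(2N)\le u(y)$. Hoeffding's inequality handles the rewards. Take a union bound over $p$, $y$, $s'$ and $N\le K$.

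For the third inequality, let $Y_k\in[0,H]$ be the total of $u^k$ along episode $k$. Then $\sum_kY_k\le d(1+\ln K)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\frac1H\sum_k\big(\tfrac12\langle\rho^{\pi^k},u^k\rangle-Y_k\big)\Big)$$
is a supermartingale. With probability at least $1-e^{-L}$, the sum in (7) is therefore at most $2d(1+\ln K)+2HL\le\Gamma$. ∎

### B.2 Accuracy of the empirical models

**Lemma 2.** At any time in the mapping stage, for any player, any policy and any $x:\mathcal Y\to[0,2H^2]$,
$$\langle\rho,x\rangle\le3\langle\hat\rho,x\rangle+\Gamma\langle\hat\rho,u\rangle,\qquad\langle\rho,u\rangle\le\Gamma\langle\hat\rho,u\rangle,$$
where $\hat\rho$ refers to the current empirical kernel. Both inequalities also hold with $\rho$ and $\hat\rho$ exchanged.

*Proof.* By (7), $P(s'|y)\le(1+\frac1H)\hat P(s'|y)+2HLu(y)$. Let $v\in[0,2H^3]$ be the expected future total of $x$ under $P$ and the policy. Then
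$$Pv\le(1+\tfrac1H)\hat Pv+4H^4SLu.$$
Unrolling over the $H$ layers gives $\langle\rho,x\rangle\le3\langle\hat\rho,x\rangle+12H^4SL\langle\hat\rho,u\rangle$. This gives the first claim, and taking $x=u$ gives the second. The argument is symmetric in $P$ and $\hat P$. ∎

**Lemma 3.** The mapping stage has regret $O(Mn\Delta)$. At its end, every profile $\pi$ satisfies
$$\Lambda(\pi)\asymp E_\pi g+\Delta\asymp\hat E_\pi g+\Delta,\qquad \kappa^2\hat E_\pi\phi\lesssim\Lambda(\pi),\qquad\hat E_\pi u\lesssim\frac{\Gamma^4\Lambda(\pi)}{n\Delta}\le\frac{\Lambda(\pi)}{\Gamma^3}.\tag{8}$$
Moreover, for every vector $x$ with entries in $[0,2H^2]$,
$$E_\pi x\le3\hat E_\pi x+\tfrac1{100}(E_\pi g+\Delta),\qquad \hat E_\pi x\le3E_\pi x+\tfrac1{100}(E_\pi g+\Delta).\tag{9}$$

*Proof.* Fix a player and an episode $k$. Let $C(\pi)$ and $U(\pi)$ be the true expected totals of $c$ and $u^k$, and let $\hat C(\pi)$ and $\hat U(\pi)$ be their current empirical versions. The policy $\hat\pi$ has cost zero, so $\hat C(\pi^k)\le B\hat U(\pi^k)$. Since $B\ge\Gamma^5$, Lemma 2 gives
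$$C(\pi^k)\le(3B+\Gamma)\hat U(\pi^k)\le4B\Gamma\,U(\pi^k).$$
By (7), $\sum_kC(\pi^k)\le4B\Gamma^2=4n\Delta$. Together with (6), this bounds the regret of the stage.

For any policy $\pi$, the optimality of $\pi^k$ and Lemma 2 give
$$B\hat U(\pi)\le\hat C(\pi)+B\hat U(\pi^k)\le3C(\pi)+\Gamma U(\pi)+B\Gamma U(\pi^k).$$
Using $U(\pi)\le\Gamma\hat U(\pi)$ and $B\ge2\Gamma^2$, we obtain
$$U(\pi)\le\frac{6\Gamma}{B}C(\pi)+2\Gamma^2U(\pi^k).$$
The final $u$ is at most $u^k$. Averaging over $k$ and over the players, and applying Lemma 2 once more, we get
$$E_\pi u\le\frac{6\Gamma^3}{n\Delta}(E_\pi c+\Delta),\qquad\hat E_\pi u\le\frac{6\Gamma^4}{n\Delta}(E_\pi c+\Delta).$$
The additive terms in Lemma 2 therefore average to at most $6(E_\pi c+\Delta)/\Gamma^2$. By (6), $E_\pi c+\Delta\asymp E_\pi g+\Delta$, so (9) holds when $\kappa$ is large. Applying (9) to $c$, $g$ and $\kappa^2\phi$, and using (6), gives (8). ∎

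### B.3 The pilot values

Let $\eta=V^\star-W$, and define
$$\xi=\nabla V^\star-\hat R-g=(R-\hat R)+(P-\hat P)V^\star .$$
By (7) and Cauchy–Schwarz, $\|P(\cdot|y)-\hat P(\cdot|y)\|_1\le2\sqrt{SLu(y)}$. Hence $\xi^2\lesssim\Gamma u$, and (8) gives
$$\hat E_\pi(g+\xi^2)\lesssim\Lambda(\pi)\quad\text{for every }\pi.\tag{10}$$

**Lemma 4.** Every profile $\pi$ satisfies
$$\hat E_\pi(\hat P\eta^2)\lesssim H^2\Lambda(\pi),\qquad \hat E_\pi\sigma^2\lesssim H^2(1+\Delta)\Lambda(\pi)/\Delta.$$

*Proof.* On the pairs chosen by $\hat\pi$ we have $\nabla W=\hat R$, so $\nabla\eta=g+\xi$. Hence $\eta(s)=\eta_1+\eta_2$, where $\eta_1\ge0$ and $\eta_2$ are the expected totals of $g$ and $\xi$ from $s$ under $(\hat P,\hat\pi)$. Since $|\eta|\le H$, we have $\eta(s)^2\le2H\eta_1+2\eta_2^2$. By Cauchy–Schwarz, $\eta(s)^2$ is at most $2H$ times the expected total of $g+\xi^2$ from $s$ under $(\hat P,\hat\pi)$.

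Let $\pi^{(h)}$ follow $\pi$ for $h$ steps and $\hat\pi$ afterwards. Then $\Lambda(\pi^{(h)})\le\Lambda(\pi)$, because $\hat\pi$ has cost zero. By (10),
$$\hat E_\pi(\hat P\eta^2)\le2H\sum_{h=1}^H\hat E_{\pi^{(h)}}(g+\xi^2)\lesssim H^2\Lambda(\pi).$$

Next, $\mathrm{Var}_{\hat P}(W)\le2\mathrm{Var}_{\hat P}(V^\star)+2\hat P\eta^2$. Telescoping $(V^\star)^2$ along the episode gives
$$\hat E_\pi\mathrm{Var}_{\hat P}(V^\star)\le\hat E_\pi\big[V^\star(s)^2-(\hat PV^\star)^2\big]\le2H\,\hat E_\pi|\nabla V^\star|\le2H\,\hat E_\pi(2+g+\xi^2).$$
By (8) and (10), it follows that $\hat E_\pi\sigma^2\lesssim H^2(1+\Lambda(\pi))+\Lambda(\pi)/\Delta$. The second claim follows because $\Lambda(\pi)\ge\Delta$. ∎

### B.4 The design and the regression

**Lemma 5.** We have $\Lambda(\mu)\le3\Delta$, and $\hat E_\pi z\lesssim\Lambda(\pi)/\kappa^2$ for every $\pi$. If $\gamma>0$, every block $\mathcal B$ satisfies $\gamma^2\sum_{i\in\mathcal B}\bar w_i\le5$.

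*Proof.* In (3), take $\nu=\hat\rho^\pi$ and $w_i'=(t\nu_i/\sigma_i^2)\mathbf 1\{\ell_i>\phi_i^2\}$. Since $1+\sum_iw_i\ell_i\le2D$ by (2), we get
$$tM\,\hat E_\pi(z^2/\sigma^2)+\frac D\Delta\hat E_\mu c\le\frac{2D}{\Delta}\Lambda(\pi).$$
The choice $\pi=\hat\pi$ gives $\hat E_\mu c\le2\Delta$, which is the first claim. For general $\pi$, Cauchy–Schwarz and Lemma 4 give
$$(\hat E_\pi z)^2\le\hat E_\pi(z^2/\sigma^2)\,\hat E_\pi\sigma^2\lesssim\frac{DH^2(1+\Delta)}{tM\Delta^2}\Lambda(\pi)^2=\frac{\Lambda(\pi)^2}{\kappa^4}.$$

Now let $\gamma>0$. Then $G$ is block diagonal, so $\sum_{\mathcal B}\bar w_i\ell_i\le3mS$. In (3), take $\nu=\mu$, and let $w'$ be $w$ with its entries in $\mathcal B$ set to zero. This gives $\tau^2\sum_{\mathcal B}w_i\le1+3mS$, and so $\gamma^2\sum_{\mathcal B}w_i\le4$. A nonempty block exists only if $\gamma\le\tau\le1$, so the weights $w_0$ add at most 1. ∎

**Lemma 6.** Conditionally on the mapping stage, with probability at least $1-3Mde^{-L}$ there is an $f$ with $|\hat g-g-\nabla f|\le\beta$.

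*Proof.* *Enough visits.* Let $i$ be fresh, and let $\rho_i$ be its true occupancy under $\mu$. Lemma 2, applied to the indicator of $y$, gives
$$\mu_i\le3\rho_i+\Gamma^2\langle\mu_p,u_p\rangle\le3\rho_i+\mu_i/2.$$
The number of visits is thus binomial with mean at least $n\mu_i/6\ge\Gamma/6$. It is smaller than $n_i$ with probability at most $e^{-\Gamma/48}\le e^{-L}$.

Draw the samples of this stage in advance, as independent i.i.d. sequences, one for each index. We analyze the vector $X$ built from the first $n_i$ samples of every fresh index. It equals the algorithm's vector whenever all fresh indices get enough visits.

*Decomposition.* The definitions of $g$, $\eta$ and $\xi$ give
$$X=g-\nabla\eta+b+\zeta.$$
On fresh indices, $b=(P-\hat P)\eta$ and $\zeta$ is centered sampling noise. On the other indices, $b=\xi$ and $\zeta=0$.

Let $e_i=(g_p(y)-g_1(y))\mathbf 1\{y\notin Z\}$. Then $|e|\le\gamma\wedge\phi$ and $g-e-\nabla\eta\in\mathcal V$. The map $\Pi$ changes a vector of $\mathcal V$ only by an element of $\mathcal U$. Hence, for some $f$,
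$$\hat g-g-\nabla f=-e+\Pi e+\Pi b+\Pi\zeta.$$
We show that the $i$-th entry of each of the last three terms is $O(\sqrt{\ell_i})$. This proves the lemma for large $\kappa$, because $\sqrt{\ell_i}\le z_i+\phi_i$. By (2) and Cauchy–Schwarz, every vector $x$ satisfies
$$|(\Pi x)_i|^2\le\ell_i\sum_j\bar w_jx_j^2.\tag{11}$$

*Heterogeneity.* If $\gamma=0$, then $e=0$. Otherwise $\Pi$ is block diagonal, so the sum in (11) can be restricted to the block of $i$. Lemma 5 gives $|(\Pi e)_i|^2\le5\ell_i$.

*Model error.* By (7), $|P-\hat P|(s'|y)\le2\sqrt{\hat P(s'|y)Lu}+Lu$. On fresh indices we therefore have
$$b^2/u\lesssim SL\,\hat P\eta^2+H^2S^2L^2u.$$
On the other indices, $b^2/u\lesssim\Gamma$. By (8) and $\Lambda(\mu)\le3\Delta$, the $\mu$-mass of those indices, averaged over the players, is at most
$$d\,(2\Gamma^2\hat E_\mu u+\Gamma/n)\lesssim\Gamma^7/n\le\Delta.$$
With Lemma 4 and (8), these bounds give $\hat E_\mu(b^2/u)\lesssim\Gamma\Delta$. The last term of $\sigma^2$ ensures that $w_j\le t\Gamma^4\mu_j/(nu_j)$. By (5),
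$$\sum_jw_jb_j^2\lesssim\frac{tM\Gamma^5\Delta}{n}\le\frac{\Gamma^7(1+\Delta)}{n\Delta}\le2.$$
Also $\sum_jw_0b_j^2\lesssim1$, since $|b|\lesssim H$. By (11), $|(\Pi b)_i|\lesssim\sqrt{\ell_i}$.

*Noise.* By (7), $P\le2\hat P+2Lu$ entrywise. One sample of $r+W(s')$ at index $j$ thus has variance
$$O\big(1+\mathrm{Var}_{\hat P}(W)+H^2SLu_j\big)=O(\sigma_j^2).$$
Its range is at most $2H$. For fresh $j$, the inequality $t\le n/L$ gives $w_j\le12n_j/(L\sigma_j^2)$. Moreover, $n_j\ge\Gamma/12\ge H^2L$. It follows that $\bar w_j\mathrm{Var}(\zeta_j)\lesssim1/L$ and $\bar w_j\lesssim n_j/L$.

Now $(\Pi\zeta)_i=\sum_jG_{ij}\bar w_j\zeta_j$ is a sum of independent centered terms, one for each sample. By (2), their total variance is $O(\ell_i/L)$, and each has magnitude at most $2H\sqrt{\ell_i\bar w_j}/n_j\lesssim\sqrt{\ell_i}/L$. Bernstein's inequality gives $|(\Pi\zeta)_i|\lesssim\sqrt{\ell_i}$ with probability at least $1-2e^{-L}$. A union bound over $i$ completes the proof. ∎

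### B.5 Validity of the update

**Lemma 7.** If the conclusion of Lemma 6 holds, then the next phase is calibrated.

*Proof.* The linear program is feasible, since $g'=g$ is a solution. Whichever solution is chosen, there are $f$ and $e'$ with
$$c'=g+\nabla f+e',\qquad|e'|\le2\beta.\tag{12}$$
The new costs lie in $[0,H^2]$, and some profile $\hat\pi'$ has cost zero at every state. By Lemma 5 and (8), $\hat E_\pi\beta\lesssim(\hat E_\pi g+\Delta)/\kappa$. For large $\kappa$ we therefore have
$$\hat E_\pi(2\beta)\le\tfrac1{10}(\hat E_\pi g+\Delta)\quad\text{for every }\pi.\tag{13}$$

*The new costs track the gaps.* The number $\bar f=\hat E_\pi\nabla f$ does not depend on $\pi$. Evaluating (12) under $\pi^\star$ gives $\bar f\ge-\Delta/10$. Evaluating it under $\hat\pi'$ gives $\bar f\le\Delta/10$. Hence
$$|\hat E_\pi c'-\hat E_\pi g|\le\tfrac1{10}\hat E_\pi g+\tfrac15\Delta.\tag{14}$$

*No subpar pair is certified.* Fix a player and a pair $y=(s,a)$. Under $\hat P$ and any policy started at $s$, the definition of $\Omega$ shows that the expected total of $2\beta-c'$ is at most
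$$\omega:=\Omega(s)+2\kappa H\tau.$$
Summing (12) from $s$ under $\pi^\star$ gives $f(s)\ge-\omega$. Summing it under the policy that takes $a$ and then follows $\hat\pi'$ gives
$$c'(y)\ge g(y)+f(s)-c'(y)-\omega.$$
Thus $g(y)\le2c'(y)+2\Omega(s)+4\kappa H\tau$. If this player adds $y$ to $Z'$, then every player's gap at $y$ is at most $(2\kappa^2+4\kappa)H\tau+\gamma\le\theta$. So $Z'\subseteq\mathcal J_\theta^C$.

*Good policies rarely leave $Z'$.* Let $\phi'=\tau\mathbf 1\{y\notin Z'\}$. Run $\pi_p$ under $\hat P_p$, and let $T$ be the first step at which the pair $y_T$ lies outside $Z'$. If there is no such step, the total of $\kappa^2\phi'$ in the episode is zero. Otherwise it is at most
$$\kappa^2H\tau\le c_p'(y_T)+\Omega_p(s_T).$$
Let $\pi'_p$ follow $\pi_p$, except that at step $T$ it discards the sampled action and switches to a policy attaining $\Omega_p(s_T)$. The average over players of $\mathbb E[\Omega_p(s_T)\mathbf 1\{T\le H\}]$ is then at most $\hat E_{\pi'}(2\kappa z-c')+\hat E_\pi c'$. By (13) and (14), $\hat E_{\pi'}(2\kappa z-c')\le\frac3{10}\Delta$. Therefore
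$$\kappa^2\hat E_\pi\phi'\le2\hat E_\pi c'+\tfrac3{10}\Delta.$$

*Return to the true models.* The last inequality and (14) give
$$\hat E_\pi g\le2\hat E_\pi c'+\Delta,\qquad\hat E_\pi(c'+\kappa^2\phi')\le4\hat E_\pi g+\Delta.$$
Applying (9) to both sides of each inequality yields
$$E_\pi g\le20E_\pi c'+4\Delta,\qquad E_\pi(c'+\kappa^2\phi')\le37E_\pi g+4\Delta.$$
In the next phase $n$ doubles and $D$ does not decrease, so the new value of $\Delta$ is at least half the current one. This proves (6) for that phase. ∎

### B.6 Concluding the regret bounds

*Proof of Theorems 1 and 2.* Take a union bound in Lemmas 1 and 6 over all groups and over at most $K$ phases. By Lemma 7 and induction, with probability at least $1-\delta$ every phase is calibrated and has a clean mapping stage.

On this event, a mapping stage has regret $O(Mn\Delta)$ by Lemma 3. A measurement stage has regret $MnE_\mu g\lesssim Mn\Delta$ by (8) and Lemma 5. Both bounds remain valid for a stage that is cut short. Since $n\le K$ doubles in each phase, the regret of a group is
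$$O\Big(\kappa^2\sqrt{H^2D_{\max}LMK}+MH\Gamma^7\ln K\Big),$$
where $D_{\max}$ is the largest value of $D$.

If $\gamma=0$, there is one group and $D_{\max}=6SA$. This is the bound of Theorem 2.

If $\gamma>0$, a group has $M\ge m$ players, so $D_{\max}\le M(6SA/m+|\mathcal J_\theta^C|)$. Summing over the groups gives the first bound of Theorem 1, with $C=3\kappa^2$. Now let $M$ again denote the total number of players, and take $m=M\wedge A$. Then $SA/m\le SA/M+S$. Every state has an action whose gap is at most $\gamma$ for all players, so $S\le|\mathcal J_\theta^C|$. This gives (4).

It remains to bound the running time. Apart from the design, each step is dynamic programming, linear algebra or linear programming. For the design we use the Frank–Wolfe method. Maximizing the left side of (3) amounts to solving one planning problem per player, with rewards $tz_i^2/\sigma_i^2-Dc_i/(M\Delta)$.

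The feasible set has polynomial diameter, because $w_i\le t\le K$. The first and second derivatives of $F$ are bounded by $1/w_0$ and $2/w_0^2$ in absolute value. So whenever (3) fails, a step of inverse-polynomial length toward the maximizer raises the objective by an inverse-polynomial amount. The objective has polynomial range, so (3) holds after $\mathrm{poly}(M,S,A,H,K)$ steps. ∎

## C Proof of the Lower Bound

*Proof of Theorem 3.* We plant routes in a butterfly network and pay a bonus for two consecutive planted moves. The bonuses double from one level to the level before it. As a result, the gaps at a state are comparable whether or not a bonus is paid there, but a route is visible only to a search over pairs of actions.

**Construction.** Let
$$J=H-1,\qquad b=4^J,\qquad M=A=b^J,\qquad\lambda=\frac{A}{8\sqrt K}\le\frac18,\qquad\lambda_j=2^{-j}\lambda.$$
Give each action $a\in[A]$ a colour $\chi(a)\in[b]$, using each colour equally often. Index the players by strings $x\in[b]^J$.

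In the common initial state, action 1 pays 1, the other actions pay 0, and every action takes player $x$ to level 1. At level $j\in[J]$, after playing $a_1,\dots,a_{j-1}$ at the earlier levels, the player is in the *cell*
$$(\chi(a_1),\dots,\chi(a_{j-1}),x_j,\dots,x_J).$$
Its state consists of the level, the cell and, when $j\ge2$, the last action $a_{j-1}$. Thus
$$S=1+M+(J-1)MA/b\le JMA/b.$$

A *move* at a level $j<J$ is a triple (level, cell, action). A move at level $J$ is a state-action pair. For a given player, a reachable state at level $j\ge2$ determines the preceding move.

Each player is *planted* independently with probability $q=1/(2J)$. A planted player $x$ receives a uniformly random *route* $\alpha\in[A]^J$, and the $J$ moves that $x$ makes by playing $\alpha$ are *marked*. A reachable state at level $j\ge2$ is *hot* for a player if its preceding move is marked.

Rewards are Bernoulli. At a reachable state $s$ of level $j$, action $a$ has mean
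$$\frac12+\lambda_j\mathbf 1\{s\text{ is hot and the move is marked}\}+\lambda_{J+1}\mathbf 1\{j=J\text{ and the move is marked}\}-\frac{\lambda_{J+1}\,a}{3(2A)^j}.$$
These means lie in $[\frac14,\frac34]$. We call the two middle terms the *bonus*. The last term only breaks ties. Its total along any path is less than $\lambda_{J+1}/3$, and this total differs between paths from a state that begin with different actions.

**Suboptimality gaps.** Fix a state $s$ at level $j$. The rewards at all later states reachable from $s$ are the same for every player who can reach $s$. Hence the optimal action values of such a player at $s$ are
$$Q^\circ(s,a)+\lambda_j\mathbf 1\{s\text{ is hot and the move is marked}\},$$
where $Q^\circ$ does not depend on the player. Let $g^\circ$ be the gap function of $Q^\circ$. Total bonuses are multiples of $\lambda_{J+1}$, so the tie-breaking term makes the maximizer of $Q^\circ(s,\cdot)$ unique.

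If $s$ has no marked move, the gaps at $s$ equal $g^\circ$. Suppose now that it has one. A marked move can be continued along its route, which contributes a total bonus of $\lambda_{j+1}+\dots+\lambda_{J+1}$ to $Q^\circ$. This is the largest possible total, and an unmarked move forfeits at least $\lambda_{j+1}$ of it. So the maximizer of $Q^\circ$ is marked, and unmarked moves have $g^\circ\ge\frac23\lambda_{j+1}=\lambda_j/3$. When $s$ is hot, the gaps of unmarked moves increase by $\lambda_j$, and the other gaps do not change. In all cases the gaps lie between $g^\circ$ and $4g^\circ$.

At a state that a player cannot reach, let all actions lead to one fixed next state and have mean reward $\frac12-g^\circ(s,a)$. The gaps there equal $g^\circ$, and these rewards are never observed. This proves items 1 and 2.

**Information about one route.** Fix $x$, and draw $\alpha$ uniformly and independently of the other players' routes. Call $\alpha$ *isolated* if it shares no cell, at any level, with another planted route. A cell at level $j$ is reachable by $b^{j-1}$ players, and each of them has a planted route through it with probability $qb^{-(j-1)}$. So $\alpha$ is isolated with probability at least $1-Jq=\frac12$.

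Given the other routes, let $\mathbb P^\alpha$ and $\mathbb P^0$ be the laws of the whole interaction when $x$ has route $\alpha$ and when $x$ is not planted. Suppose that $\alpha$ is isolated. Then the mean reward at level $j$ of an episode differs between the two instances only in two cases: the moves at levels $j-1$ and $j$ both lie on the route, or $j=J$ and the last move lies on the route.

On $[\frac14,\frac34]$ we have $\mathrm{kl}(r,r')\le3(r-r')^2$. The chain rule for divergence therefore gives $\mathrm{KL}(\mathbb P^0,\mathbb P^\alpha)\le\mathbb E^0[T_x(\alpha)]$, where
$$T_x(\alpha)=6\sum_{\text{episodes}}\Big(\sum_{j=2}^J\lambda_j^2\,\mathbf 1\{\text{moves }j-1,j\text{ lie on the route}\}+\lambda_{J+1}^2\mathbf 1\{\text{move }J\text{ lies on the route}\}\Big).$$
The outer sum runs over all $MK$ episodes. Let $\bar T_x$ be the average of $T_x(\alpha)$ over all $\alpha$.

Fix an episode. Its moves $j-1$ and $j$ can lie on the routes of $b^{j-2}$ players. For each of them, a uniformly random route contains both moves with probability $b^{-(j-2)}A^{-2}$. The last move can lie on the routes of $b^{J-1}$ players, each with probability $b^{-(J-2)}A^{-2}$. Since $\sum_{j\ge2}\lambda_j^2\le\lambda^2/12$ and $b\lambda_{J+1}^2=\lambda^2/4$, every outcome of the interaction satisfies
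$$\sum_x\bar T_x\le\frac{2MK\lambda^2}{A^2}=\frac M{32}.$$

Let $k_x$ be the expectation of $\mathbf 1\{\alpha\text{ is isolated}\}\,\mathrm{KL}(\mathbb P^0,\mathbb P^\alpha)$ over $\alpha$ and the other routes. With expectations taken over the random instance and the interaction,
$$k_x\le\mathbb E[\bar T_x\mid x\text{ is not planted}]\le2\,\mathbb E[\bar T_x].$$
Hence $\frac1M\sum_xk_x\le\frac1{16}$.

**Regret.** Let $N_x(a)$ be the fraction of its episodes in which player $x$ plays $a$ at level 1. Under $\mathbb P^0$ the interaction does not depend on $\alpha$, so $N_x(\alpha_1)$ has mean $1/A$. By Pinsker's inequality on the event that $\alpha$ is isolated, and then Jensen's inequality,
$$\mathbb E[1-N_x(\alpha_1)\mid x\text{ is planted}]\ge\frac12-\frac1A-\sqrt{k_x/2}.$$
The average of the right side over $x$ is at least $\frac12-\frac1{16}-\frac1{\sqrt{32}}\ge\frac14$.

For a planted player, every action other than $\alpha_1$ at level 1 has gap at least $\frac23\lambda_2=\lambda/6$. Therefore
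$$\mathbb E[\mathrm{Reg}(K)]\ge Mq\cdot\frac\lambda6\cdot\frac K4=\frac{MA\sqrt K}{384J},$$
and some instance in the support attains this bound. Finally, $M=A$ and $S\le JMA/b$ give
$$M\sqrt{SK}=\sqrt{MSAK}\le2^{-J}MA\sqrt{JK}.$$
This proves item 3. ∎
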